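# Unrooted Stochastic Steiner Trees without Strictness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage stochastic Steiner tree problem, we buy some edges knowing only the distribution of a group of terminals. The group then appears, and we must finish connecting it at prices that are $\sigma$ times higher. Gupta and Pál gave a $12.6$-approximation algorithm for the version with no root. Their analysis, and its later improvements, compare the executions of a particular Steiner forest algorithm with and without one group.

We give a short proof of their theorem, with ratio $12$, that makes no such comparison. It uses the classical $2$-approximation for Steiner forest as a black box, and its main step is an induction that deletes one vertex from a path. As in the original result, the algorithm is randomized, needs only samples from the distribution, and runs in time polynomial in $\sigma$ and the input size. The same proof gives ratio $12$ for stochastic Steiner *forest* in this model.

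## 1 Introduction

A network planner who builds early risks paying for links that nobody uses, and one who waits for the demand pays more for each link. Two-stage stochastic optimization is the standard model of this trade-off. We consider it for Steiner trees. The input consists of an undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, an inflation factor $\sigma>1$, and a random *group* of terminals $\Gamma\subseteq V$.

- Before $\Gamma$ is revealed, we may buy any edge set $F^0$ at the original prices.
- After seeing that $\Gamma=g$, we buy an edge set $F^1(g)$ at the inflated prices, so that $g$ lies in one component of $F^0\cup F^1(g)$.

With $c(F)=\sum_{e\in F}c_e$, the cost of such a strategy is

$$c(F^0)+\sigma\,\mathbf E\big[c(F^1(\Gamma))\big].\tag{1.1}$$

Let $Z^*$ be the minimum of (1.1). The groups need not share a root vertex, so a good first stage may have many components.

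**Our results.** We prove the main theorem of Gupta and Pál [1], with $12$ in place of $12.6$.

**Theorem 1.** *The two-stage stochastic unrooted Steiner tree problem has a randomized algorithm of expected cost at most $12Z^*$. It draws at most $2\lfloor\sigma\rfloor$ independent samples of $\Gamma$, and runs in time polynomial in $\sigma$ and the size of $G$.*

The only outside result we need is that Steiner forest has a polynomial-time $2$-approximation algorithm [2, 3]. How that algorithm works plays no role. The proof also covers the case in which several groups appear together (Remark 1).

**A note on the model.** As in [1], the distribution of $\Gamma$ is arbitrary and is accessed through a sampling oracle. This includes explicit lists of scenarios and independently appearing terminals. The expectation in Theorem 1 is over the algorithm's random choices, its samples, and the group that actually appears.

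**Related work.** The boosted sampling method of Gupta, Pál, Ravi and Sinha [4] buys a solution for $\lfloor\sigma\rfloor$ sampled groups in the first stage. Its analysis asks for *strict* cost shares: the share of a group must, up to a constant factor, pay for adding that group to the solution computed without it. Gupta and Pál [1] obtain such shares by prolonging the primal-dual algorithm and mapping the dual layers of one execution to those of another.

Fleischer, Könemann, Leonardi and Schäfer [5] gave a simpler proof and reached ratio $6$, which we do not match. They assign two witnesses to each edge of the primal-dual forest, and track the execution to see which edges survive the removal of a group. Gupta and Kumar [6] derive strict shares, with larger constants, from their analysis of the gluttonous Steiner forest algorithm. By relating its execution to a primal-dual one, they also obtain a constant ratio for stochastic Steiner forest, first achieved in [7]. In each of [1, 5, 6], one has to understand how a specific Steiner forest algorithm reacts to a change in its input. Our proof removes this step.

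We borrow several ideas. The bound on the optimum of a sample and the use of symmetry among samples come from [4]. Giving a terminal a budget determined by its own demand is due to Könemann, Leonardi and Schäfer [8], and our shares are modelled on their dual growth, specialized to a path. Paying for a merger with the *width* of a component appears in [6], and the potential "cost plus width" is that of Groß et al. [9]. Starting an online algorithm from a solution for a sample appears in Garg et al. [10]. Stopping it at a random time is the usual online-to-batch conversion of learning theory; see [11].

**The Rehearsal Framework.** Our algorithm, shown in Figure 1.1, starts like boosted sampling. It then rehearses the second stage on a random number of further samples, and keeps all the edges that these rehearsals call for.

> 1: **Sampling:** Let $k=\lfloor\sigma\rfloor$. Choose $J$ uniformly from $\{k,\dots,2k\}$, and draw independent samples $g_1,\dots,g_J$ of $\Gamma$. Write $\mathcal D_i=(g_1,\dots,g_i)$.
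>
> 2: **First Stage:** Let $F_k$ be the network $P_{\mathcal D_k}$ of Lemma 1. For $i=k+1,\dots,J$, let $F_i=\mathsf{Extend}(F_{i-1},\mathcal D_{i-1},g_i)$. Buy $F_J$.
>
> 3: **Recourse:** When the actual group $g$ appears, buy the edges of $\mathsf{Extend}(F_J,\mathcal D_J,g)$ that are not in $F_J$.

**Fig. 1.1.** Algorithm $\mathsf{Rehearse}$

The real second stage is thus a random step in a sequence of $k+1$ extensions. An *amortized* bound on the cost of an extension therefore suffices, and strictness is not needed. Section 2 introduces the potential for this bound, Section 3 defines $\mathsf{Extend}$, and Section 4 contains the analysis.

## 2 Notation and preliminaries

We assume that $G$ is connected, since its components can be treated separately. We also replace $G$ by its metric closure. This does not increase $Z^*$, and an edge of the closure can be bought as a shortest path. From now on, $G$ is complete and $c$ obeys the triangle inequality.

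A *network* is a set $F$ of edges. Its components are those of $(V,F)$, including isolated vertices. It is a *linear forest* if each component is a path, possibly with a single vertex. For a list $\mathcal D$ of groups, $\mathsf{OPT}(\mathcal D)$ is the least cost of a network in which each group lies within one component. By [2, 3], a forest with this property and cost at most $2\,\mathsf{OPT}(\mathcal D)$ can be found in deterministic polynomial time.

The *diameter* of a group is the largest distance between two of its vertices, or $0$ if it has fewer than two.

**Definition 1.** *The* weight *$w_{\mathcal D}(v)$ of a vertex $v$ is the largest diameter of a group in $\mathcal D$ containing $v$, or $0$ if there is no such group. The* width *of a component is the largest weight of its vertices. For a network $F$, let $W_{\mathcal D}(F)$ be the sum of the widths of its components, and let*

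$$\Phi_{\mathcal D}(F)=c(F)+W_{\mathcal D}(F).$$

Merging two components lowers $W_{\mathcal D}$ by the smaller of their widths. The usual tree-doubling argument gives a linear forest of small potential.

**Lemma 1.** *Given $\mathcal D$, we can compute in polynomial time a linear forest $P_{\mathcal D}$, not depending on the order of $\mathcal D$, such that*

$$W_{\mathcal D}(P_{\mathcal D})\le 2\,\mathsf{OPT}(\mathcal D)\qquad\text{and}\qquad\Phi_{\mathcal D}(P_{\mathcal D})\le 4\,\mathsf{OPT}(\mathcal D).$$

*Proof.* Sort the groups lexicographically and compute a $2$-approximate Steiner forest. Let $T$ be one of its components, and let $\omega$ be the width of $T$. Every group that meets $T$ lies in $T$, so $T$ has vertices $s,t$ at distance $\omega$ (take $s=t$ if $\omega=0$). The $s$–$t$ path in $T$ costs at least $\omega$, and so $\omega\le c(T)$.

Double the edges of $T$ outside this path. The resulting multigraph has an Euler trail from $s$ to $t$, of cost at most $2c(T)-\omega$. Listing the vertices in order of first visit gives a path on the vertex set of $T$ of no greater cost. This path has width at most $c(T)$, and cost plus width at most $2c(T)$. Let $P_{\mathcal D}$ be the union of these paths, and sum over $T$. $\square$

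## 3 The Shares $\xi$ and the Algorithm $\mathsf{Extend}$

**The Shares $\xi$:** Let $P$ be a linear forest on a vertex set $V$, with vertex weights $w\ge0$ and edge lengths $\ell\ge 0$. The lengths need not come from a metric. Let $W$ denote total width with respect to $w$. Order the vertices by nonincreasing weight, breaking ties by vertex name.

We assign shares to vertices recursively. The last vertex $v$ receives

$$\xi(v)=\min\big(\{w(v)\}\cup\{\ell(e): e\in P\text{ is incident to }v\}\big).\tag{3.2}$$

Now delete $v$ and its edges. If $v$ had two neighbors $x$ and $y$, join them by a new edge, the *shortcut*, of length

$$\ell(xy)=\ell(xv)+\ell(vy)-\xi(v)\ \ge\ \max\{\ell(xv),\ell(vy)\}.\tag{3.3}$$

This leaves a linear forest $P'$ on $V-v$, and the other vertices receive their shares from $P'$. Every vertex $u$ thus satisfies $0\le\xi(u)\le w(u)$. We write $\xi(U)=\sum_{u\in U}\xi(u)$.

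The *leader* of a component is its first vertex in the order. Let $L(F)$ be the set of leaders of the components of a network $F$. The following theorem, proved in Section 4.1, is the main step. It says that if *any* network is available for free, the shares of its leaders pay for some edges of $P$ and for all the width that remains.

**Theorem 2.** *The shares have the following properties.*

(a) $\xi(V)\le \ell(P)+W(P)$.

(b) *For every network $F$ on $V$, we can find in polynomial time a set $Q\subseteq P$ with*

$$\ell(Q)+W(F\cup Q)\le\xi(L(F)).$$

Let $\xi_{\mathcal D}$ denote the shares for the linear forest $P_{\mathcal D}$ with lengths $c$ and weights $w_{\mathcal D}$. They do not depend on the order of $\mathcal D$. By Lemma 1 and Theorem 2(a),

$$\xi_{\mathcal D}(V)\le4\,\mathsf{OPT}(\mathcal D).\tag{3.4}$$

**The Algorithm $\mathsf{Extend}(F,\mathcal D,g)$:** Let $\mathcal D+g$ be the list $\mathcal D$ with $g$ appended.

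1: Apply Theorem 2(b) to $P_{\mathcal D+g}$, with lengths $c$ and weights $w_{\mathcal D+g}$, and to the network $F$. Add the resulting set $Q$ to $F$.

2: While two vertices of $g$ lie in different components, add the edge between them. Return the resulting network.

The output contains $F$ and connects $g$. Hence $\mathsf{Rehearse}$ is feasible, and its running time and number of samples are as stated in Theorem 1. It remains to bound its cost.

## 4 Proving the guarantee

### 4.1 Putting back the lightest vertex

*Proof (Theorem 2).* We use induction on $|V|$, the case $V=\emptyset$ being trivial. Let $v$ and $P'$ be as in the definition of the shares. Since $v$ has minimum weight, adding it to a component on $V-v$ does not change the width of that component.

(a) Passing from $P$ to $P'$ lowers length plus total width by $w(v)$ if $v$ has no neighbor, by $\ell(e)$ if it has a single edge $e$, and by $\xi(v)$ if it has two neighbors. Each of these is at least $\xi(v)$, so (a) follows by induction.

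(b) Only the vertex sets of the components of $F$ matter, so we may assume that each component is a clique. Let $F'$ be the network on $V-v$ obtained by deleting $v$. Since $v$ is last in the order,

$$L(F)=\begin{cases}L(F')\cup\{v\}&\text{if $v$ is isolated in $F$,}\\ L(F')&\text{otherwise.}\end{cases}$$

Let $Q'\subseteq P'$ be the set given by induction for $F'$. Call $\ell(Q)+W(F\cup Q)$ the *value* of $Q$, and define the value of $Q'$ in the same way, using $F'$ and $V-v$. It suffices to turn $Q'$ into a set $Q\subseteq P$ so that the value rises by at most $\xi(v)$ if $v$ is isolated in $F$, and does not rise otherwise. Note that $Q'\subseteq P$ unless $Q'$ contains the shortcut.

*Case 1: $v$ is isolated in $F$.*

- Suppose that $Q'\subseteq P$. If $\xi(v)=w(v)$, take $Q=Q'$, so that $v$ forms a new component of width $\xi(v)$. Otherwise $\xi(v)=\ell(e)$ for an edge $e\in P$ at $v$, and we take $Q=Q'+e$. The length then rises by $\xi(v)$ and the widths do not change.
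- Suppose that $Q'$ contains the shortcut $xy$. Replace it by $xv$ and $vy$. By (3.3) the length rises by $\xi(v)$, and the widths do not change.

*Case 2: $v$ has a neighbor $z$ in $F$.* If $Q'\subseteq P$, take $Q=Q'$. Then $v$ joins the component of $z$, and the value is unchanged. Otherwise $Q'=R+xy$, where $xy$ is the shortcut and $R\subseteq P$.

- Suppose that $F'\cup R$ connects $z$ to $x$ or to $y$, say to $x$. Take $Q=R+vy$. Now $x$ reaches $y$ through $z$ and $v$, so the components are those of $F'\cup Q'$, with $v$ added to that of $z$. By (3.3) the length does not rise.
- Suppose that $F'\cup R$ connects $z$ to neither. Then $z$ and $x$ lie in different components of $F'\cup Q'$. Take $Q=R+xv+vy$, which merges these two components through $v$. The length rises by $\xi(v)$, while the total width falls by at least $w(v)\ge\xi(v)$.

This proves the inequality. The construction makes one recursive call and a few connectivity tests, so it takes polynomial time. $\square$

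### 4.2 Adding up the costs

An extension raises the potential by at most the shares of the vertices whose weights it raises.

**Lemma 2.** *Let $F^+=\mathsf{Extend}(F,\mathcal D,g)$ and $N=\{v: w_{\mathcal D+g}(v)>w_{\mathcal D}(v)\}$. Then*

$$\Phi_{\mathcal D+g}(F^+)\le\Phi_{\mathcal D}(F)+\xi_{\mathcal D+g}(N).$$

*Proof.* Write $\xi=\xi_{\mathcal D+g}$, and take leaders with respect to $w_{\mathcal D+g}$. A leader $v\in L(F)\setminus N$ satisfies $\xi(v)\le w_{\mathcal D+g}(v)=w_{\mathcal D}(v)$, which is at most the contribution of its component to $W_{\mathcal D}(F)$. Theorem 2(b) therefore gives

$$\Phi_{\mathcal D+g}(F\cup Q)\le c(F)+\xi(L(F))\le c(F)+W_{\mathcal D}(F)+\xi(N).$$

Each edge added in Step 2 costs at most the diameter of $g$, and merges two components whose widths under $w_{\mathcal D+g}$ are at least this diameter. So Step 2 does not increase $\Phi_{\mathcal D+g}$. $\square$

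*Proof (Theorem 1).* For the analysis, draw $2k+1$ independent samples, independently of $J$, and define $F_k\subseteq\dots\subseteq F_{2k+1}$ by the rule of Figure 1.1. The actual group is one more independent copy of $\Gamma$. Hence the pair of networks owned after the first and second stages has the same distribution as $(F_J,F_{J+1})$. Write $\Phi_i=\Phi_{\mathcal D_i}(F_i)$.

If $(F^0,F^1)$ is an optimal strategy, then $F^0\cup F^1(g_1)\cup\dots\cup F^1(g_i)$ connects each group of $\mathcal D_i$. Thus

$$\mathbf E[\mathsf{OPT}(\mathcal D_i)]\le c(F^0)+i\,\mathbf E[c(F^1(\Gamma))]\le\max\{1,i/\sigma\}\,Z^*.\tag{4.5}$$

Since $k\le\sigma$, Lemma 1 gives

$$\mathbf E[\Phi_k]\le4Z^*\qquad\text{and}\qquad\mathbf E[W_{\mathcal D_k}(F_k)]\le2Z^*.\tag{4.6}$$

Now fix $i>k$, so that $i>\sigma$. For $j\le i$, let $N_j$ be the set of vertices whose weight falls when the $j$th entry is deleted from $\mathcal D_i$. These sets are disjoint, because $v\in N_j$ means that the $j$th entry alone attains the maximum defining $w_{\mathcal D_i}(v)$. The samples are exchangeable and $\xi_{\mathcal D_i}$ does not depend on their order, so the $i$ quantities $\xi_{\mathcal D_i}(N_j)$ have the same expectation. By Lemma 2, (3.4) and (4.5),

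$$\mathbf E[\Phi_i-\Phi_{i-1}]\le\mathbf E[\xi_{\mathcal D_i}(N_i)]\le\frac{\mathbf E[\xi_{\mathcal D_i}(V)]}{i}\le\frac{4Z^*}{\sigma}.\tag{4.7}$$

**First stage:** Since $J$ is independent of the samples and $\mathbf E[J-k]=k/2$, (4.6) and (4.7) give

$$\mathbf E[c(F_J)]\le\mathbf E[\Phi_J]\le4Z^*+\frac k2\cdot\frac{4Z^*}{\sigma}\le6Z^*.$$

**Second stage:** Averaging over the $k+1>\sigma$ values of $J$ gives a telescoping sum:

$$\begin{aligned}
\sigma\,\mathbf E[c(F_{J+1}\setminus F_J)]
&=\frac{\sigma}{k+1}\,\mathbf E\big[c(F_{2k+1})-c(F_k)\big]\\
&\le\frac{\sigma}{k+1}\,\mathbf E\big[\Phi_{2k+1}-\Phi_k+W_{\mathcal D_k}(F_k)\big]\\
&\le\frac{\sigma}{k+1}\Big((k+1)\frac{4Z^*}{\sigma}+2Z^*\Big)\le6Z^*.
\end{aligned}$$

The two stages together cost at most $12Z^*$ in expectation. $\square$

*Remark 1.* In stochastic Steiner forest, a scenario is a collection of groups, each of which must be connected. Let each entry of a list $\mathcal D$ be a scenario, and define $\mathsf{OPT}(\mathcal D)$, $w_{\mathcal D}$ and $P_{\mathcal D}$ from all the groups in its entries. Perform Step 2 of $\mathsf{Extend}$ for every group of the new scenario, and define $N_j$ by deleting the whole $j$th scenario. The proofs above then apply unchanged. They give ratio $12$ in the sampling oracle model, in time polynomial in $\sigma$ and the sizes of the graph and the scenarios.
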